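# A BANACH SPACE IN WHICH CONTRACTION CANNOT REPLACE MIXING FOR $L_1$-PREDICTION

Claude

*Autonomous unpublished manuscript*

Running head: Contraction cannot replace mixing

**Abstract** We construct a separable Banach space in which $L_1$-prediction behaves in opposite ways under independence and under weak dependence. A predictor is judged by the ratio of its mean error to that of the best constant. From $n$ independent, identically distributed, integrable observations, an average of empirical $L_1$-medians has ratio at most $1+C/\sqrt n$, whatever their law. For the stationary models $X_{t+1}=F(X_t)+\varepsilon_{t+1}$ with bounded noise and $F$ a $\theta$-contraction, every predictor has worst-case ratio at least $(1+2\theta)/(1+\theta)$, for every $n$. For the models $X_{t+1}=\sigma(X_t)\varepsilon_{t+1}$, where $\sigma$ is operator-valued, $\delta$-Lipschitz and within $\delta$ of the identity, the worst-case ratio is at least 2, for every $n$ and every $\delta>0$. In the same space, no uniformly continuous estimator has worst-case ratio below 2 on independent data.

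**AMS 2020 subject classification:** 62M20, 62M10, 62C20, 46B20.

**Key-words and phrases:** $L_1$-median, nonlinear autoregression, weak dependence, mixing, minimax prediction, graphs of large girth.

## Introduction

Let $(X_t)$ take values in a separable Banach space and satisfy
$$X_{t+1}=F(X_t)+\sigma(X_t)\varepsilon_{t+1},$$
with independent, identically distributed (i.i.d.) innovations $\varepsilon_t$. Cadre and Larramendy-Valverde [8] studied this model in $\mathbb R^d$, with an arbitrary norm and a scalar $\sigma$. They showed that a predictor built on the $L_1$-median is consistent without any mixing hypothesis. Their Remarks 1.3 and 1.4 raise two further matters: Banach spaces, and rates of convergence, which they obtain only under geometric mixing. We ask whether mixing can be dispensed with when one wants a rate in a Banach space.

The known results suggest that it can. The $L_1$-median is consistent in large classes of Banach spaces (Cadre [7], Romon [16], Jaffe [13]), and rates are available in Hilbert spaces (Cardot et al [9]). Contracting autoregressions need not be mixing (Andrews [2]), but the theory of weak dependence was developed to handle them (Doukhan and Louhichi [11], Dedecker and Prieur [10]). It gives prediction bounds comparable to those for independent data (Alquier and Wintenberger [1]; see also Ziemann et al [22]). The reason is that every $q$-th observation of such a process forms, up to an error exponentially small in $q$, an independent sample. One therefore expects that whatever can be learnt at a uniform rate from independent data, for a Lipschitz loss, can be learnt from a contracting autoregression.

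We show that this is false for the $L_1$-median. For a suitable norm, independent data give the rate $n^{-1/2}$ uniformly over all integrable laws, and bounded geometrically $\beta$-mixing data give nearly the same rate. Under contraction there is no uniform convergence at all. With an operator-valued $\sigma$, an arbitrarily small dependence is enough: in the worst case, $n$ observations then estimate the median no better than a single one.

The closest phenomena we know of are the following. Shalev-Shwartz et al [17] found convex problems that can be learnt although the empirical criterion does not converge uniformly. Their examples lie in Hilbert space, where gradient methods tolerate small perturbations. Lechner et al [14] separate adaptive from oblivious contamination in distribution learning, and Blanc and Valiant [4] show that such separations require very large sample spaces. In these two works an adversary sees the whole sample before altering it. Here each observation is moved by an arbitrarily small amount, by a Markovian contraction which does not see the future.

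The idea is as follows. The unknown is a point $v$ of a finite set. Each innovation has a random colour, and carries a vector which would identify $v$. The dependence displaces this vector slightly, so that it only identifies a block of points containing $v$. The past is used to make the successive blocks nested. After $n$ steps many candidates remain, and an observation of a new colour is far from all the wrong ones. At each level of nesting the blocks form a graph of large girth. This keeps the complexity of the norm small enough for independent data.

Several ingredients are borrowed. Large girth as an obstruction to slowly varying choices comes from Willett [21], and the homology covers that embed such graphs in Hilbert space come from Arzhantseva et al [3]. Coset geometries were used for lower bounds in learning by Brukhim et al [6]. The estimator for independent data is a form of bagging (Breiman [5]), whose stability in Banach spaces is studied by Soloff et al [18]. We analyse it on a paired sample, as in Steinke and Zakynthinou [20].

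Section 1 states the results. Section 2 constructs the norm and the processes, and Section 3 contains the proofs.

## 1. Notations, hypotheses and main results

### 1.1 Notations and hypotheses

Throughout, $C$ is a numerical constant whose value may change. All sequences $(X_t)_{t\in\mathbb Z}$ are strictly stationary and integrable, with values in a separable Banach space $\mathbb B$. We put
$$\varphi(\alpha)=E\|X_0-\alpha\|,\qquad \varphi^*=\inf_{\alpha\in\mathbb B}\varphi(\alpha).$$
The minimizers of $\varphi$ are the $L_1$-medians of the marginal law, that is, the best constant predictors.

A predictor is a Borel function $m_n=m_n(X_1,\dots,X_n)$ with values in $\mathbb B$. For a class $\mathcal C$ of sequences and a horizon $1\le k\le\infty$, let $R_{n,k}(\mathcal C)$ be the infimum of the numbers $R$ for which some predictor satisfies
$$E\|X_{n+k}-m_n\|\le R\,\varphi^*\quad\text{for every sequence in }\mathcal C .$$
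Here $X_{n+\infty}$ is a copy of $X_0$ independent of the sequence. Thus $k=\infty$ is the problem of estimating the median, with risk $E\varphi(m_n)$.

We consider three classes. In the last two, the $\varepsilon_t$ are i.i.d., $\|\varepsilon_t\|\le1$, and $\varepsilon_{t+1}$ is independent of $(X_s)_{s\le t}$.

- $\mathcal I$ is the class of all integrable i.i.d. sequences.
- $\mathcal A_\theta$ is the class of sequences with $X_{t+1}=F(X_t)+\varepsilon_{t+1}$, where $F:\mathbb B\to\mathbb B$ is $\theta$-Lipschitz.
- $\mathcal S_\delta$ is the class of sequences with $X_{t+1}=\sigma(X_t)\varepsilon_{t+1}$, where the $\sigma(x)$ are linear operators on $\mathbb B$ such that $\|\sigma(x)-\mathrm{Id}\|\le\delta$ and $\|\sigma(x)-\sigma(x')\|\le\delta\|x-x'\|$ for all $x,x'$.

### 1.2 The estimator

In a finite-dimensional normed space, let $w(z_1,\dots,z_M)$ be the minimizer of $\sum_i\|z_i-\alpha\|$ having the least norm for some fixed Euclidean structure. It is a symmetric Borel function of the $z_i$. By the triangle inequality,
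$$\|w(z_1,\dots,z_M)-\alpha\|\le\frac2M\sum_{i=1}^M\|z_i-\alpha\|\quad\text{for all }\alpha.\tag{1.1}$$
Let $M=\lceil n/2\rceil$. Choose one observation in each of the pairs $(X_1,X_2),\dots,(X_{2M-3},X_{2M-2})$, add $X_{2M-1}$, and apply $w$. We define $\hat m_n$ as the mean of the $2^{M-1}$ medians so obtained. In an $\ell_1$-sum of finite-dimensional spaces we apply this rule in each summand. The resulting series converges by (1.1).

### 1.3 Statistical prediction

**Theorem 1.1** *There is a separable Banach space $\mathbb B$, an $\ell_1$-sum of finite-dimensional spaces, such that for all $n\ge1$, $1\le k\le\infty$ and $\theta,\delta\in(0,1)$:*

*(i) $R_{n,k}(\mathcal I)\le1+C/\sqrt n$, and $\hat m_n$ achieves this bound;*

*(ii) $R_{n,k}(\mathcal A_\theta)\ge(1+2\theta)/(1+\theta)$;*

*(iii) $R_{n,k}(\mathcal S_\delta)\ge2$, with equality if $k=\infty$.*

The three corollaries below concern this space. The first shows that mixing is enough. We write $\beta(q)$ for the coefficient of absolute regularity at lag $q$.

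**Corollary 1.1** *Assume that $\|X_t\|\le1$. Let $1\le q\le n$ and $n'=\lfloor n/q\rfloor$. Let $m_n$ be $\hat m_{n'}$ applied to $X_1,X_{1+q},\dots,X_{1+(n'-1)q}$. Then, for $1\le k\le\infty$,*
$$E\|X_{n+k}-m_n\|\le\varphi^*+C/\sqrt{n'}+3n'\beta(q).$$

Under geometric $\beta$-mixing, the excess error is therefore $O(\sqrt{\log n/n})$. Under contraction no rate holds, even with constants depending on the model.

**Corollary 1.2** *Let $\theta\in(0,1)$, let $(m_n)$ be any sequence of estimators, and let $0<a_n\to0$. There is a sequence in $\mathcal A_\theta$ for which*
$$\limsup_n\ (E\varphi(m_n)-\varphi^*)/a_n=\infty.$$

The last corollary concerns independent data only. It says that accuracy is incompatible with uniform insensitivity to small errors in the observations.

**Corollary 1.3** *Assume that $m_n$ is uniformly continuous on bounded subsets of $\mathbb B^n$, and that $E\varphi(m_n)\le R\varphi^*$ for every sequence in $\mathcal I$. Then $R\ge2$.*

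**Remark 1.1** Each example used for (ii) and (iii) is a finite Markov chain living in one summand of $\mathbb B$. So, for given $n,\theta,\delta$ and up to an arbitrarily small loss in the lower bounds, the three inequalities hold for some norm on some $\mathbb R^d$, with the same $C$. The norm is built for the purpose, and $d$ is enormous.

**Remark 1.2** The two usual methods cannot meet this phenomenon. A uniform law of large numbers for the criterion, on which the proof in [8] rests, is hardly affected by a small displacement of the data. In a uniformly convex space, online mirror descent competes with the best constant on every bounded sequence [19].

**Remark 1.3** Part (ii) concerns the model of [8] with $\sigma\equiv1$, although our innovations have no density. Part (iii) uses an operator-valued $\sigma$. We do not know whether a scalar $\sigma$ can keep the ratio bounded away from 1 as the dependence vanishes.

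## 2. Construction of the norm and of the processes

Fix integers $N,K,T,L\ge2$. The numbers $1,\dots,N$ are called colours. A word is a finite sequence $h$ of colours, and $|h|$ is its length.

### 2.1 A tower of graphs

*One level.* Let $W'$ be a finite set with at least two elements. Take the free product of $N$ cyclic groups of order $|W'|$. A free product of finitely many finite groups is residually finite (Gruenberg [12]). It therefore has a finite quotient $Q$ in which no reduced word of $1$ to $5L$ syllables is trivial.

Let $\bar\Gamma$ be the following bipartite graph. Its *points* are the elements of $Q$. Its *blocks of colour $j$* are the left cosets of the image of the $j$-th factor. Its edges are given by membership. A cycle through $\ell$ blocks gives a trivial reduced word of $\ell$ syllables, so $\bar\Gamma$ has girth greater than $10L$. Number the edges at each block by the elements of $W'$. Edges are then pairs $(\bar b,c)$, with $\bar b$ a block and $c\in W'$.

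We pass to the homology cover, as in [3]. Sets of edges of $\bar\Gamma$ are added modulo 2. To a walk starting at the identity, associate the set $x$ of edges that it uses an odd number of times. This set determines the end $\bar x$ of the walk. Let $\Gamma$ have these sets as vertices, with $x$ joined to $x+e$ for each edge $e$ at $\bar x$. Then $\Gamma$ is finite and connected, and $x\mapsto\bar x$ is a covering map. Hence $\Gamma$ has girth greater than $10L$, and:
$$\text{a non-backtracking walk of length at most }5L\text{ is the unique shortest path between its ends.}\tag{2.1}$$

The graph $\Gamma$ inherits points, blocks, colours and edge numbers. Each point is adjacent to exactly one block of each colour. The points adjacent to a block $b$ are in bijection with $W'$ through the edge number, which we call their *position* in $b$.

We write $d$ for the graph distance. For each block $b$ and each vertex $x\ne b$, fix a shortest path $[b,x]$. Let $\pi_b(x)\in W'$ be the position in $b$ of the first point on this path.

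*The tower.* Put $W_T=\{1,\dots,K\}$. For $r=T,\dots,1$, let $\bar\Gamma_r$ and $\Gamma_r$ be the graphs built from $W'=W_r$, and let $W_{r-1}$ be the set of points of $\Gamma_r$. Put $V=W_0$.

Let $v\in V$, and let $h=j_1\cdots j_\ell$ with $\ell\le T$. Starting from $v_0=v$, let $b_r$ be the block of colour $j_r$ adjacent to $v_{r-1}$ in $\Gamma_r$, and put $v_r=\pi_{b_r}(v_{r-1})$. We call $(b_1,\dots,b_\ell)$ the *flag* of $(v,h)$. When $|h|=T$, each flag is shared by exactly $K$ points of $V$, one for each value of $v_T$.

### 2.2 The norm

A *target* is a sequence $\omega=(b_1,\dots,b_T,c)$, where $b_r$ is a block of $\Gamma_r$ and $c\in W_T$. Define $D^r_\omega:W_r\to[0,\infty]$ by setting $D^T_\omega(c)=0$, $D^T_\omega=\infty$ elsewhere, and
$$D^{r-1}_\omega(u)=d(u,b_r)-1+D^r_\omega(\pi_{b_r}(u)).$$
Put $g_\omega=(1-D^0_\omega/L)^+$. Given $b_1,\dots,b_T$ and $u\in V$, only one value of $c$ makes $D^0_\omega(u)$ finite. Hence
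$$\sum_{c=1}^K g_{(b_1,\dots,b_T,c)}(u)\le1.\tag{2.2}$$
For $|h|=T$, we write $g_{v,h}$ for $g_\omega$ when $\omega$ consists of the flag of $(v,h)$ followed by $v_T$. For $a\in\mathbb R^V$ we put $g_\omega(a)=\sum_ua_ug_\omega(u)$.

Next, for each colour $j$, we define binary codes $\chi^r_j$ on the sets $W_r$. The code $\chi^T_j(c)$ is the indicator vector of $c$, repeated $KL$ times. A point $x\in W_{r-1}$ is a set of edges of $\bar\Gamma_r$. Its code $\chi^{r-1}_j(x)$ consists of the indicator vector of $x$, followed by the vectors
$$\sum_{c\,:\,(\bar b,c)\in x}\chi^r_j(c)\pmod 2,$$
one for each block $\bar b$ of $\bar\Gamma_r$ whose colour is **not** $j$. Let $\rho^r_j(u,v)$ be the Hamming distance between $\chi^r_j(u)$ and $\chi^r_j(v)$.

The kernel $\exp(-\rho^0_j/L)$ is positive semidefinite, being a product of such kernels over the coordinates. So there is a finite-dimensional Euclidean space $H$ containing unit vectors $\phi_{v,j}$ with
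$$\langle\phi_{u,j},\phi_{v,j'}\rangle=1_{\{j=j'\}}\exp(-\rho^0_j(u,v)/L).$$
We also put in $H$ orthonormal vectors $e_h$, $0\le|h|\le T$, orthogonal to all the $\phi_{v,j}$. On $\mathbb R^V\times H$, define the norm
$$\|(a,y)\|_\circ=\max\Big\{\|a\|_1,\ \|y\|_2,\ \max_{v,h,j}\big|g_{v,h}(a)+2\langle\phi_{v,j},y\rangle\big|\Big\}.$$
The inner maximum is over $v\in V$, words $h$ of length $T$, and colours $j$ that do not occur in $h$. Note that $\|y\|_2\le\|(0,y)\|_\circ\le2\|y\|_2$.

For $\lambda=(N,K,T,L)$, let $\mathbb B_\lambda=\mathbb R^V\times H\times\mathbb R^{N+1}$, with the norm
$$\|(a,y,z)\|=\|(a,y)\|_\circ+\|z\|_1 .$$
The canonical basis of $\mathbb R^{N+1}$ is denoted by $f_0,\dots,f_N$. **The space $\mathbb B$ is the $\ell_1$-sum of all the $\mathbb B_\lambda$.**

### 2.3 The processes

Let $n\ge1$ and $0<\kappa\le\eta\le1/100$. Put $p=\eta/n$, and choose $\lambda$ so that
$$(1-p)^T\le\eta,\qquad N\ge T/\eta,\qquad K\ge\eta^{-2},\qquad L\ge4T\kappa^{-2T}.\tag{2.3}$$

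Let $(I_t)_{t\in\mathbb Z}$ be i.i.d. *labels*, equal to $0$ with probability $p$ and to each colour with probability $(1-p)/N$. Let $h_t$ be the word formed by the labels that follow the last $0$, up to time $t$. It is empty if $I_t=0$.

For $v\in V$, define in $\mathbb R^V\times H$
$$\alpha_v=(1_{\{v\}},0),\qquad \xi_{v,0}=(0,e_\emptyset),\qquad \xi_{v,j}=(0,\phi_{v,j})\quad(1\le j\le N).$$
Put $x_v(\emptyset)=\xi_{v,0}$. If $h$ ends with the colour $j$, put $x_v(h)=\xi_{v,j}+\Delta_v(h)$, where $\Delta_v(h)=0$ for $|h|>T$, and
$$\Delta_v(h)=\big(0,\ \phi_{v',j}-\phi_{v,j}+\kappa^{|h|}e_h\big)\quad\text{for }1\le|h|\le T.$$
Here $v'$ is the first point of $V$, in a fixed order, such that $(v',h)$ and $(v,h)$ have the same flag.

Thus, *for $|h|\le T$, the vector $x_v(h)$ depends on $v$ only through the flag of $(v,h)$*. The coordinate along $e_h$ also shows that
$$\|x_v(h)-x_v(h')\|_\circ\ge\kappa^{|h|}\qquad(|h|\le T,\ h'\ne h).\tag{2.4}$$
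Our basic stationary sequence is $Y_t=x_v(h_t)$. Expectation for the parameter $v$ is denoted by $E_v$.

## 3. Proofs

The results rest on three lemmas, which are proved after the theorem and its corollaries.

**Lemma 3.1** *(a) If $h$ ends with $j$, $|h|\le T$, and $(u,h)$ and $(v,h)$ have the same flag, then $\|\phi_{u,j}-\phi_{v,j}\|_2^2\le4T/L$.*

*(b) For all $v\in V$ and $0\le j\le N$, $\|\xi_{v,j}-\alpha_v\|_\circ=1$.*

*(c) Let $|h|=T$, and let $j$ be a colour not occurring in $h$. Let $U$ be the set of the $K$ points sharing a given flag for $h$. Then, for every $\alpha\in\mathbb R^V\times H$,*
$$\frac1K\sum_{v\in U}\|\xi_{v,j}-\alpha\|_\circ\ge2-\frac{16}{\sqrt K}.$$

By (a) and (2.3), $\Delta_v(h)$ has Euclidean norm at most $2\kappa^{|h|}$. Together with (b), this gives
$$\|\Delta_v(h)\|_\circ\le4\kappa^{|h|},\qquad\|Y_t-\xi_{v,I_t}\|_\circ\le4\kappa,\qquad\|Y_t-\alpha_v\|_\circ\le1+4\kappa.\tag{3.1}$$

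**Lemma 3.2** *Assume (2.3). Let $\alpha$ be a Borel function of $Y_1,\dots,Y_n$ and of all the labels, with values in $\mathbb R^V\times H$. Then, for $1\le k\le\infty$,*
$$\frac1{|V|}\sum_{v\in V}E_v\|Y_{n+k}-\alpha\|_\circ\ge2-28\eta.$$

Call a function on $\mathbb B_\lambda$ *elementary* if it has the form
$$G(a,y,z)=\tau\|a\|_1+\|z\|_1+\tau'g_\omega(a)+\langle\psi,y\rangle,$$
where $\tau\in\{0,1\}$, $\tau'\in\{-1,0,1\}$ and $\|\psi\|_2\le2$. Such functions are convex. The norm of $\mathbb B_\lambda$ is the pointwise maximum of a family of them.

Below, $s=(s_1,\dots,s_M)$ is uniform on $\{-1,1\}^M$, and $E_s$ denotes the mean over $s$.

**Lemma 3.3** *Let $G_1,\dots,G_M$ be elementary, and let $x_1,\dots,x_M\in\mathbb B_\lambda$ satisfy $\sum_i\|x_i\|\le M\varrho$. Then, with $C$ independent of $\lambda$,*
$$E_s\sup_{\|x\|\le\varrho}\Big|\sum_{i=1}^Ms_i\big(G_i(x_i-x)-G_i(x_i)\big)\Big|\le C\varrho\sqrt M.$$

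**Proof of Theorem 1.1 (i)** By independence, $E\|X_{n+k}-\hat m_n\|=E\varphi(\hat m_n)$. The function $\varphi$ is additive over the summands. It therefore suffices to prove, in each $\mathbb B_\lambda$ and for each $\alpha$, that
$$E\varphi(\hat m_n)\le(1+C/\sqrt M)\,\varphi(\alpha).$$

Let $Z_{i,+},Z_{i,-}$, $i\le M$, be independent copies of $X_0$. Put
$$w_s=w(Z_{1,s_1},\dots,Z_{M,s_M}),\qquad\bar w_i=E_s[w_s\mid s_i=1].$$
Since $w$ is symmetric, $\bar w_i$ has the law of $\hat m_n$. It is also independent of $Z_{i,-}$. Hence
$$E\varphi(\hat m_n)=E\,\frac1M\sum_i\|Z_{i,-}-\bar w_i\|.$$

Fix the data and put $\varrho=\frac2M\sum_{i,\pm}\|Z_{i,\pm}-\alpha\|$. By (1.1), $\|w_s-\alpha\|\le\varrho$ for all $s$. Choose an elementary $G_i\le\|\cdot\|$ that equals the norm at $Z_{i,-}-\bar w_i$. By convexity,
$$\begin{aligned}\|Z_{i,-}-\bar w_i\|&\le E_s[G_i(Z_{i,-}-w_s)\mid s_i=1]\\&=E_s[G_i(Z_{i,-}-w_s)\mid s_i=-1]+2E_s[s_iG_i(Z_{i,-}-w_s)].\end{aligned}$$
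The $G_i$ do not depend on $s$, and $E_ss_i=0$. We may thus apply Lemma 3.3 with $x_i=Z_{i,-}-\alpha$, and we obtain
$$\frac1M\sum_i\|Z_{i,-}-\bar w_i\|\le\frac1M\sum_iE_s\big[\|Z_{i,s_i}-w_s\|\ \big|\ s_i=-1\big]+\frac{C\varrho}{\sqrt M}.$$

Now integrate over the data. For fixed $s$, symmetry and the definition of $w$ give
$$E\|Z_{i,s_i}-w_s\|=E\,\frac1M\sum_l\|Z_{l,s_l}-w_s\|\le\varphi(\alpha).$$
Since $E\varrho=4\varphi(\alpha)$, the result follows. □

**Proof of Theorem 1.1 (ii) and (iii)** The projection of $\mathbb B$ onto $\mathbb B_\lambda$ has norm one. Composing with it extends $F$ and $\sigma-\mathrm{Id}$ from $\mathbb B_\lambda$ to $\mathbb B$ with the same bounds. Projecting a predictor can only reduce its error. We may therefore work in $\mathbb B_\lambda$.

We use the following elementary fact. Suppose that finitely many open balls $B(p_i,r_i)$ are disjoint, and that the vectors or operators $A_i$ satisfy $\|A_i\|\le\gamma r_i$. Then
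$$x\mapsto\sum_i(1-\|x-p_i\|/r_i)^+A_i\quad\text{is }\gamma\text{-Lipschitz.}\tag{3.2}$$

*(ii)* Take $\kappa<\theta/8$, and put $\theta'=\theta-8\kappa$. Define
$$X_t=(\theta'Y_{t-1},f_{I_t}),\qquad\varepsilon_t=(0,f_{I_t}).$$
For $|h|<T$ and each colour $j$, consider the ball with centre $(\theta'x_v(h),f_j)$ and radius $\theta'\kappa^{|h|}/2$. By (2.4), these balls are disjoint, and each contains no point of the form $(\theta'x_v(h'),f_{j'})$ other than its centre.

Let $\Psi$ be the function (3.2) for these balls, with the values $\theta'\Delta_v(hj)$. By (3.1), it is $8\kappa$-Lipschitz. For $x=(a,y,z)$, put
$$F(x)=\Big(\theta'\alpha_v+\theta'\sum_{j=0}^Nz_j(\xi_{v,j}-\alpha_v)+\Psi(x),\ 0\Big).$$
By Lemma 3.1 (b), $F$ has Lipschitz constant at most $\theta'+8\kappa=\theta$. By construction, $F(X_t)=(\theta'Y_t,0)$. Hence $(X_t)$ belongs to $\mathcal A_\theta$.

The constant predictor $(\theta'\alpha_v,0)$ shows that $\varphi^*\le1+\theta'(1+4\kappa)$ for every $v$. Now consider any predictor. Each label has probability at most $1/2$, so for every $z$,
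$$E\|f_{I_0}-z\|_1\ge\sum_jP(I_0=j)\,(|1-z_j|+|z_j|)\ge1.$$
Since $I_{n+k}$ is independent of the data, the last component contributes at least 1 to the mean error. The data are functions of the labels and of $Y_0,\dots,Y_{n-1}$. Lemma 3.2, shifted by one time unit, therefore gives
$$\frac1{|V|}\sum_vE_v\|X_{n+k}-m_n\|\ge1+\theta'(2-28\eta).\tag{3.3}$$
Letting $\eta$ and $\kappa$ tend to 0 proves (ii).

*(iii)* Take $\kappa\le\delta/16$, and regard $\mathbb R^V\times H$ as a subspace of $\mathbb B_\lambda$. For $|h|<T$, define the operator
$$A_h(a,y,z)=\sum_{j=1}^N\langle\phi_{v,j},y\rangle\,\Delta_v(hj).$$
As $j$ varies, the $\phi_{v,j}$ are orthonormal, and the $\Delta_v(hj)$ are orthogonal with Euclidean norm at most $2\kappa^{|h|+1}$. Hence $\|A_h\|\le4\kappa^{|h|+1}$.

Let $A(x)$ be the function (3.2) with centres $x_v(h)$, radii $\kappa^{|h|}/2$ and values $A_h$. It is bounded by $4\kappa$ and is $8\kappa$-Lipschitz. By (2.4),
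$$Y_{t+1}=(\mathrm{Id}+A(Y_t))\,\xi_{v,I_{t+1}}.$$
Thus $X_t=Y_t/2$ belongs to $\mathcal S_\delta$, with $\varepsilon_t=\xi_{v,I_t}/2$ and $\sigma(x)=\mathrm{Id}+A(2x)$.

By (3.1) and Lemma 3.2, $R_{n,k}(\mathcal S_\delta)\ge(2-28\eta)/(1+4\kappa)$, which tends to 2 as $\eta\to0$. Finally, the estimator $m_n=X_1$ satisfies $E\varphi(X_1)\le2\varphi^*$ by the triangle inequality. This gives equality for $k=\infty$. □

**Proof of Corollary 1.1** The $n'$ selected observations and $X_{n+k}$ are at least $q$ time units apart. Applying the definition of $\beta(q)$ successively, their joint law differs from the product law by at most $n'\beta(q)$ on every event. By (1.1), $\|m_n\|\le2$, so the error lies in $[0,3]$. Theorem 1.1 (i) and $\varphi^*\le1$ now give the bound. □

**Proof of Corollary 1.2** Choose an increasing sequence $(n_l)_{l\ge1}$ with $a_{n_l}\le4^{-l}$. For each $l$, take the model of part (ii) for the sample size $n_l$, with parameter $v^l$. By (3.3), we can choose $\eta$ and $\kappa$ so that every estimator has excess risk at least $\theta/2$ on average over $v^l$. By enlarging $L$, we can place these models in distinct summands.

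Give the models independent labels, multiply the $l$-th by $2^{-l}$, and add them. Scaling preserves the Lipschitz constant, so the sum belongs to $\mathcal A_\theta$. Its excess risk is the sum of the nonnegative excess risks in the summands.

The $l$-th process has norm at most $4\cdot2^{-l}$. Replace the corresponding component of $m_{n_l}$ by 0 whenever its norm exceeds $8\cdot2^{-l}$. This does not increase the risk. Write $2^{-l}\zeta_l$ for the resulting expected excess risk in that summand. The $\zeta_l$ are then uniformly bounded functions of $(v^1,v^2,\dots)$.

Draw the $v^l$ independently and uniformly. Conditioning on the other summands shows that each $\zeta_l$ has mean at least $\theta/2$. By Fatou's lemma, $\limsup_l\zeta_l\ge\theta/2$ for some choice of the parameters. For that choice, $(E\varphi(m_{n_l})-\varphi^*)/a_{n_l}\ge2^l\zeta_l$ is unbounded. □

**Proof of Corollary 1.3** Fix $\eta$. Choose $\kappa\le\eta$ so that, for arguments of norm at most 3, moving each argument by at most $4\kappa$ moves $m_n$ by at most $\eta$. Then choose $\lambda$ as in (2.3).

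The i.i.d. sequences $(\xi_{v,I_t})$ have $\varphi^*\le1$. By (3.1) and Lemma 3.2, one of them has $E\varphi(m_n)\ge2-28\eta-4\kappa-\eta$. Let $\eta\to0$. □

It remains to prove the lemmas.

**Proof of Lemma 3.1** Call a path $x_0,b'_1,x_1,\dots,b'_\ell,x_\ell$ between two points of $\Gamma_r$ *proper* if its image in $\bar\Gamma_r$ is a simple path. The codes are linear, so along a proper path
$$\rho^{r-1}_j(x_0,x_\ell)=2\ell+\sum_{i\,:\ \text{colour of }b'_i\ne j}\rho^r_j\big(\pi_{b'_i}(x_{i-1}),\pi_{b'_i}(x_i)\big).\tag{3.4}$$

Two distinct points adjacent to the same block are joined by a proper path. So are two points $x,x'$ with $\rho^{r-1}_j(x,x')\le L$. Indeed, the edge set $x+x'$ then has at most $L$ elements, so it is a forest. It has at most two vertices of odd degree, so it is empty or is a simple path from $\bar x$ to $\bar x'$. The lift of this path starting at $x$ ends at $x'$.

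*(a)* By (3.4), $\rho^{r-1}_j(u_{r-1},v_{r-1})\le2+\rho^r_j(u_r,v_r)$ for $r<|h|$. For $r=|h|$ the block has colour $j$, and the left side is at most 2. Thus $\rho^0_j(u,v)\le2T$, and
$$\|\phi_{u,j}-\phi_{v,j}\|_2^2\le2\rho^0_j(u,v)/L\le4T/L.$$

*(b)* Let $|h|=T$, let $j$ not occur in $h$, and let $\omega=(b_1,\dots,b_T,v_T)$ be the target associated with $(v,h)$. We claim that, for $u\in W_r$,
$$\rho^r_j(u,v_r)\le L\ \Longrightarrow\ D^r_\omega(u)\le\rho^r_j(u,v_r).$$
For $r=T$ the hypothesis forces $u=v_T$, so the claim holds. Assume it at level $r$. Let $u\in W_{r-1}$ satisfy the hypothesis, and take a proper path from $x_0=v_{r-1}$ to $x_\ell=u$. We use (2.1) in two cases.

- If the path does not begin with $b_r$, then $d(u,b_r)-1=2\ell$ and $\pi_{b_r}(u)=v_r$. So $D^{r-1}_\omega(u)=2\ell$.
- If it begins with $b_r$, then $d(u,b_r)-1=2\ell-2$ and $\pi_{b_r}(u)=\pi_{b_r}(x_1)$. The colour of $b_r$ is not $j$, so $\rho^r_j(v_r,\pi_{b_r}(x_1))$ is a term of (3.4). By induction, this term bounds $D^r_\omega(\pi_{b_r}(u))$.

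In both cases (3.4) gives the claim at level $r-1$.

We have $1-x\ge2e^{-x}-1$ on $[0,1]$, and $2e^{-x}-1<0$ for $x>1$. The claim for $r=0$ therefore gives
$$g_{v,h}(u)\ge2\langle\phi_{v,j},\phi_{u,j}\rangle-1\qquad(u\in V).$$
All the numbers $g_{v,h}(u)$ and $\langle\phi_{v,j},\phi_{u,j'}\rangle$ lie in $[0,1]$, and the latter vanish for $j'\ne j$. Hence each linear form in the definition of $\|\cdot\|_\circ$ has modulus at most 1 at $\xi_{u,j'}-\alpha_u$, for $0\le j'\le N$. The other two terms of the maximum equal 1.

*(c)* If $\|\alpha\|_\circ\ge4$, every term of the sum is at least 2. Otherwise write $\alpha=(a,y)$, with $\|a\|_1\le4$ and $\|y\|_2\le4$. We have
$$\|\xi_{v,j}-\alpha\|_\circ\ge2-g_{v,h}(a)-2\langle\phi_{v,j},y\rangle.$$
By (2.2), $\sum_{v\in U}g_{v,h}(a)\le4$. For distinct $u,v\in U$, no block of the flag has colour $j$, so (3.4) gives $\rho^0_j(u,v)\ge\rho^T_j(u_T,v_T)=2KL$. Hence
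$$\Big\|\sum_{v\in U}\phi_{v,j}\Big\|_2^2\le K+K^2e^{-2K}\le2K.$$
The mean over $U$ is thus at least $2-4/K-8\sqrt{2/K}\ge2-16/\sqrt K$. □

**Proof of Lemma 3.2** Let $J$ be the label of $Y_{n+k}$. It is independent of $h_n$. When $|h_n|\le T$, let $h^+$ be $h_n$ completed to length $T$ with the colour 1. Consider the event
$$\Omega_0=\{\,n\le|h_n|\le T,\ \ J\ne0,\ \ J\text{ does not occur in }h^+\,\}.$$
By (2.3), its complement has probability at most $np+(1-p)^T+p+T/N\le4\eta$.

Fix labels in $\Omega_0$. The words $h_1,\dots,h_n$ are then prefixes of $h^+$. So $Y_1,\dots,Y_n$, and hence $\alpha$, depend on $v$ only through the flag of $(v,h^+)$. Apply Lemma 3.1 (c) to each of these flags. The mean over $v$ of $\|\xi_{v,J}-\alpha\|_\circ$ is then at least $2-16\eta$.

By (3.1), the quantity in the lemma is at least $(1-4\eta)(2-16\eta)-4\kappa\ge2-28\eta$. □

For Lemma 3.3 we need a counting result. Its essential feature is that the bound does not depend on the height $T$ of the tower.

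**Lemma 3.4** *Let $\omega_1,\dots,\omega_M$ be targets, and let $q\ge1$ be an integer. The set $V$ can be split into at most $(M+1)^{2q+2}$ classes, on each of which every $g_{\omega_i}$ varies by at most $3/q$.*

**Proof** Write $\omega_i=(b^i_1,\dots,b^i_T,c^i)$ and $D^r_i=D^r_{\omega_i}$. We write $x\simeq x'$ when $\min(x,L)=\min(x',L)$.

Fix $u\in V$. We descend the tower, starting from $u_0=u$, $S_0=\{1,\dots,M\}$ and $o_0=0$. At level $r$, let $b_r$ be a block nearest to $u_{r-1}$ among the $b^i_r$, $i\in S_{r-1}$. Put
$$S_r=\{i\in S_{r-1}:b^i_r=b_r\},\qquad u_r=\pi_{b_r}(u_{r-1}),\qquad o_r=o_{r-1}+d(u_{r-1},b_r)-1.$$
Choose $i_0\in S_T$, with $c^{i_0}=u_T$ if possible. This index determines all the $b_r$ and $S_r$.

Say that $i$ *leaves at level $r$* if $i\in S_{r-1}\setminus S_r$. For such an $i$,
$$D^0_i(u)=o_{r-1}+d(u_{r-1},b^i_r)-1+D^r_i\big(\pi_{b^i_r}(u_{r-1})\big)\ \ge\ o_r.\tag{3.5}$$
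Call the level $r$ *pinned* if $o_r<L$ and $\pi_{b_r}(b^i_r)=u_r$ for some $i$ leaving at $r$. Let $t$ be the first pinned level, with $t=T+1$ if there is none. We compute $D^0_i(u)$, up to $\simeq$, in four cases.

*Case 1: $i$ leaves at a level $r<t$.* We claim that
$$D^0_i(u)\simeq o_r+d(b_r,b^i_r)+D^r_i\big(\pi_{b^i_r}(b_r)\big).$$
If $o_r\ge L$, both sides are at least $L$. Assume then that $o_r<L$, so that $d(u_{r-1},b_r)\le L$. If $d(b_r,b^i_r)>3L$, both sides are again at least $L$. Otherwise, since $r$ is not pinned, the paths $[b_r,u_{r-1}]$ and $[b_r,b^i_r]$ begin with different edges. By (2.1), their union is the shortest path from $u_{r-1}$ to $b^i_r$. The formula then follows from (3.5).

*Case 2: $t\le T$ and $i$ leaves at level $t$.* Among the indices leaving at $t$, choose $i_1$ so that $[b_t,b^{i_1}_t]$ shares the longest initial segment with $[b_t,u_{t-1}]$. Let $\ell$ be the length of this segment, so that $1\le\ell\le L$, and let $x$ be its last vertex. We claim that
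$$D^0_i(u)\simeq o_t-\ell+d(x,b^i_t)+D^t_i\big(\pi_{b^i_t}(b_t)\big).$$
If $d(b_t,b^i_t)>3L$, both sides are at least $L$. Otherwise, by (2.1), the shortest path from $u_{t-1}$ to $b^i_t$ follows $[b_t,u_{t-1}]$ backwards to the vertex where $[b_t,b^i_t]$ branches off, and then follows $[b_t,b^i_t]$. By the choice of $i_1$, it passes through $x$. Since $b_t$ is a nearest block, $b^i_t$ does not lie on $[b_t,u_{t-1}]$. Hence $\pi_{b^i_t}(u_{t-1})=\pi_{b^i_t}(b_t)$, and (3.5) gives the formula.

*Case 3: $t\le T$ and $i\in S_t$.* Here $u_t=\pi_{b_t}(b^{i_1}_t)$, so
$$D^0_i(u)=o_t+D^t_i\big(\pi_{b_t}(b^{i_1}_t)\big).$$

*Case 4: $t=T+1$ and $i\in S_T$.* Here $D^0_i(u)=o_T$ if $c^i=c^{i_0}=u_T$, and $D^0_i(u)=\infty$ otherwise.

Now classify the points $u$ by the following data.

- The index $i_0$. There are $M$ choices.
- The index $i_1$, which together with $i_0$ determines $t$; or, when $t=T+1$, whether $c^{i_0}=u_T$. There are at most $M+2$ choices.
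- The integer $\lfloor q\ell/L\rfloor$, when $t\le T$. There are at most $q+1$ choices.
- The integers $\lfloor q\min(o_r,L)/L\rfloor$, for $r=T$ and for the levels at which some index leaves. They form a nondecreasing sequence of length at most $M$ in $\{0,\dots,q\}$. Given $i_0$, there are at most $(M+1)^q$ choices.

The number of classes is at most $M(M+2)(q+1)(M+1)^q\le(M+1)^{2q+2}$.

Within a class, $\ell$ and each relevant $\min(o_r,L)$ vary by at most $L/q$. So does $d(x,b^i_t)$, because $x$ is the vertex at distance $\ell$ from $b_t$ on the fixed path $[b_t,b_t^{i_1}]$. All other terms in the four cases are constant. Hence $\min(D^0_i,L)$ varies by at most $3L/q$. □

**Proof of Lemma 3.3** We bound the terms of the $G_i$ separately. Write $x_i=(a_i,y_i,z_i)$ and $x=(a,y,z)$.

*The Euclidean terms.* They contribute at most $\varrho\,E_s\|\sum_is_i\psi_i\|_2\le2\varrho\sqrt M$.

*The $\ell_1$ terms.* Let $\Phi(a)\in L^2(V\times\mathbb R)$ be the indicator of the set of pairs $(u,t)$ with $t$ between $0$ and $a_u$. Then $\|\Phi(a)\|^2=\|a\|_1$, and
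$$\|a_i-a\|_1-\|a_i\|_1=\|a\|_1-2\langle\Phi(a_i),\Phi(a)\rangle.$$
By the Cauchy–Schwarz inequality, these terms contribute at most
$$\varrho\sqrt M+2\sqrt\varrho\,\Big(\sum_i\|a_i\|_1\Big)^{1/2}\le3\varrho\sqrt M.$$
The same bound holds for the terms in $z$.

*The terms in $g_\omega$.* They are linear in $a$, and $\|a\|_1\le\varrho$. It therefore suffices to prove that, for arbitrary targets,
$$E_s\max_{u\in V}\Big|\sum_{i=1}^Ms_ig_{\omega_i}(u)\Big|\le C\sqrt M.\tag{3.6}$$

Let $\mathcal G$ be the class of the functions $\omega\mapsto g_\omega(u)$, $u\in V$. A set of targets is *$\gamma$-shattered* if it can be given levels such that, for each subset, some function of $\mathcal G$ is at most the level on the subset, and at least the level plus $\gamma$ on the rest of the set. Let $\mathrm{vc}(\gamma)$ be the largest size of such a set.

A $\gamma$-shattered set of size $M'$ yields $2^{M'}$ points of $V$. They lie in distinct classes of Lemma 3.4 as soon as $q>3/\gamma$. Hence $2^{M'}\le(M'+1)^{2q+2}$, and so
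$$\mathrm{vc}(\gamma)\le C\gamma^{-1}\log(2/\gamma),\qquad0<\gamma<1.$$

By Mendelson and Vershynin ([15], Theorem 1), there are numerical constants $c,C>0$ with the following property. For a class of functions bounded by 1, any probability $\nu$ and $0<\gamma<1$, the $\gamma$-covering number in $L^2(\nu)$ is at most $(2/\gamma)^{C\,\mathrm{vc}(c\gamma)}$. Take for $\nu$ the empirical measure of $\omega_1,\dots,\omega_M$. Dudley's entropy inequality then bounds the left side of (3.6) by
$$C\sqrt M\Big(1+\int_0^1\gamma^{-1/2}\log(2/\gamma)\,d\gamma\Big)\le C\sqrt M.\qquad\square$$

## References

[1] Alquier, P., Wintenberger, O.: Model selection for weakly dependent time series forecasting, *Bernoulli* **18** (2012), 883-913.

[2] Andrews, D.W.K.: Non-strong mixing autoregressive processes, *J. Appl. Probab.* **21** (1984), 930-934.

[3] Arzhantseva, G., Guentner, E., Špakula, J.: Coarse non-amenability and coarse embeddings, *Geom. Funct. Anal.* **22** (2012), 22-36.

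[4] Blanc, G., Valiant, G.: Adaptive and oblivious statistical adversaries are equivalent, arXiv:2410.13548.

[5] Breiman, L.: Bagging predictors, *Machine Learning* **24** (1996), 123-140.

[6] Brukhim, N., Carmon, D., Dinur, I., Moran, S., Yehudayoff, A.: A characterization of multiclass learnability, *Proc. FOCS* (2022).

[7] Cadre, B.: Convergent estimators for the $L_1$-median of a Banach valued random variable, *Statistics* **35** (2001), 509-521.

[8] Cadre, B., Larramendy-Valverde, I.: Prediction based on a $L_1$-method in the nonlinear autoregressive model, Laboratoire de Probabilités et Statistiques, Montpellier.

[9] Cardot, H., Cénac, P., Zitt, P.-A.: Efficient and fast estimation of the geometric median in Hilbert spaces with an averaged stochastic gradient algorithm, *Bernoulli* **19** (2013), 18-43.

[10] Dedecker, J., Prieur, C.: New dependence coefficients. Examples and applications to statistics, *Probab. Theory Related Fields* **132** (2005), 203-236.

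[11] Doukhan, P., Louhichi, S.: A new weak dependence condition and applications to moment inequalities, *Stochastic Process. Appl.* **84** (1999), 313-342.

[12] Gruenberg, K.W.: Residual properties of infinite soluble groups, *Proc. London Math. Soc.* (3) **7** (1957), 29-62.

[13] Jaffe, A.Q.: Fréchet means in infinite dimensions, arXiv:2410.17214.

[14] Lechner, T., Bie, A., Kamath, G.: On the learnability of distribution classes with adaptive adversaries, *Proc. ICML* (2025).

[15] Mendelson, S., Vershynin, R.: Entropy and the combinatorial dimension, *Invent. Math.* **152** (2003), 37-55.

[16] Romon, G.: Statistical properties of approximate geometric quantiles in infinite-dimensional Banach spaces, arXiv:2211.00035.

[17] Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K.: Learnability, stability and uniform convergence, *J. Mach. Learn. Res.* **11** (2010), 2635-2670.

[18] Soloff, J.A., Barber, R.F., Willett, R.: Stability via resampling: statistical problems beyond the real line, arXiv:2405.09511.

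[19] Srebro, N., Sridharan, K., Tewari, A.: On the universality of online mirror descent, arXiv:1107.4080.

[20] Steinke, T., Zakynthinou, L.: Reasoning about generalization via conditional mutual information, *Proc. COLT* (2020).

[21] Willett, R.: Property A and graphs with large girth, *J. Topol. Anal.* **3** (2011), 377-384.

[22] Ziemann, I., Sandberg, H., Matni, N.: Single trajectory nonparametric learning of nonlinear dynamics, arXiv:2202.08311.
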